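# Retraining LMS and Backpropagation: The Noise Gain of Each Pass is a Landau Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In one pass through its data, the LMS algorithm does not amplify disturbances. We ask what remains of this property when the same noisy patterns are presented repeatedly. If the order of presentation is fixed, the worst case gain from the label noise to the prediction errors of pass $k$ is exactly Landau's constant $G_{k-1}$, which grows like $\frac1\pi\log k$. We give the exact gain for every stable normalized learning rate, and show that with $n$ weights its supremum over all passes is $\frac1\pi\log n+O(1)$. The gain is exactly $\sqrt k$ if the order may change arbitrarily, exactly $\sqrt2$ if it is reversed after each pass, and below 8 in root mean square under random reshuffling. The same statements hold locally for backpropagation.

## 1 Introduction

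A common way to fit a weight vector $w$ to $N$ patterns $(h_i,d_i)$ is to run the least-mean-squares (LMS) algorithm through the list many times. For a single pass there is a sharp robustness theorem, due to Hassibi, Sayed and Kailath [1]: if the learning rate satisfies $\mu|h_i|^2<1$, the energy of the prediction errors is at most that of the disturbances. Those authors point out that their theorem suits real-time data better than retraining on stored patterns. In retraining, every error in the labels is injected again in each pass. Their theorem still controls the average over all passes, but for pass $k$ alone it only gives a gain of $\sqrt k$.

Repeated passes have since been studied closely, often under the name of Kaczmarz's method. There are convergence rates in terms of a condition number [2], rates without one for noise-free data [3, 4], and bounds of order $\sqrt k$, with matrix-dependent constants, on the noise in the iterates [5]. For smooth convex losses, the last iterate of cyclic or shuffled passes has been bounded at learning rates of order $1/N$ [6, 7]. Random sampling permits larger rates [8, 9]. In particular, Chen and Zhang [10] treat random reshuffling with noise at rates of order $1/\log(Nk)$. To our knowledge, the gain of an individual pass has not been determined, nor has it been decided whether that gain is bounded.

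In this paper we compute it. For $\mu|h_i|^2\le1$ and $k\ge2$ the answers are as follows.

| Order of presentation | Worst case noise gain of pass $k$ |
|---|---|
| arbitrary in each pass | $\sqrt k$ |
| the same in each pass | $G_{k-1}=\frac1\pi\log k+O(1)$ |
| alternately forwards and backwards | $\sqrt2$ |
| reshuffled at random (root mean square) | less than $8$ |

The numbers $G_m=1,\frac54,\frac{89}{64},\dots$ were found by Landau [11] as the largest partial sums of a bounded power series. They arise here because one pass of LMS, over suitable patterns, can imitate one step of any all-pass filter.

## 2 Linear Retraining

We first recall two classical facts. Put
$$b_j=4^{-j}\binom{2j}{j},\qquad G_m=\sum_{j=0}^m b_j^2 .$$
Wallis' inequalities $\frac1{\pi(j+1/2)}<b_j^2<\frac1{\pi j}$ give $G_m=\frac1\pi\log m+O(1)$. For $f(z)=\sum f_jz^j$, write $S_k(f)=f_0+\dots+f_{k-1}$.

**Landau's theorem** [11]. *If $f$ is analytic and $|f|\le1$ in the unit disc, then $|S_k(f)|\le G_{k-1}$. The value $S_k(f)=G_{k-1}$ is attained by a Blaschke product of degree $k-1$ with real coefficients.*

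**Orthogonal realization** (the normalized lattice of [12]). *Every real Blaschke product of degree $q\ge1$ can be written as*
$$f(z)=\mathcal D+z\,\mathcal C(I-z\mathcal A)^{-1}\mathcal B,\qquad U=\begin{bmatrix}\mathcal A&\mathcal B\\ \mathcal C&\mathcal D\end{bmatrix},\tag{1}$$
*where $U$ is a real orthogonal matrix of size $q+1$ and $\mathcal D$ is a scalar with $|\mathcal D|<1$.*

All vector norms below are Euclidean.

### 2.1 Formulation of the Problem

The training set obeys
$$d_i=h_i^Tw+v_i,\qquad i=1,\dots,N,\tag{2}$$
where $w\in\mathbb R^n$ and the noise $v\in\mathbb R^N$ are arbitrary. Starting from a guess $w_0$, LMS responds to pattern $i$ by the update $\hat w\leftarrow\hat w+\mu h_i(d_i-h_i^T\hat w)$. We assume that
$$\mu|h_i|^2\le\eta\quad\text{for all }i,\qquad 0<\eta<2.\tag{3}$$
The setting of [1] is $\eta=1$. By continuity, making (3) strict changes none of the suprema below.

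A *pass* presents each pattern once. The error vector $e^{(k)}$ of pass $k$ has entries $e_i^{(k)}=h_i^T(w-\hat w)$, where $\hat w$ is the estimate just before pattern $i$ is presented in that pass.

**Problem 1 (Noise Gain of a Pass)** *For a given rule of ordering the passes, and for $w_0=w$, find*
$$\gamma_k=\sup\frac{\|e^{(k)}\|}{\|v\|},$$
*the supremum being over all $n$, all $N$, all inputs satisfying (3), and all $v\neq0$.* ■

It is convenient to change variables. Let
$$c=1-\eta,\qquad s=\sqrt{1-c^2},\qquad x=\sqrt{\tfrac{1+c}{\mu}}\,(w-\hat w),\qquad g_i=\sqrt{\mu(1+c)}\,h_i .$$
Then (3) reads $|g_i|\le s$, and one step of LMS becomes
$$y_i=g_i^Tx+cv_i,\qquad x'=x-g_i\frac{y_i+v_i}{1+c},\qquad e_i=\frac{y_i-cv_i}{1+c}.\tag{4}$$
We call $x$ the state and $y_i$ the output. When $\eta=1$, the output is the prediction error. Expanding $|x'|^2$ gives a form of the energy relation of [1, 13]:
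$$|x'|^2+y_i^2=|x|^2+v_i^2-(s^2-|g_i|^2)\Big(\frac{y_i+v_i}{1+c}\Big)^2\le|x|^2+v_i^2 .\tag{5}$$
We call a pattern *lossless* if $|g_i|=s$.

Linearity and (5) have a consequence that we shall use often. If two runs have the same patterns and noise and start at distance $\delta$, then their states stay within $\delta$, and their output sequences differ by at most $\delta$ in norm. In particular, nothing is lost by taking $w_0=w$, since for any $w_0$,
$$\|e^{(k)}\|\le\frac{|w-w_0|}{\sqrt{\mu(2-\eta)}}+\gamma_k\|v\| .$$

### 2.2 Main Result

**Theorem 1 (Fixed Order)** *If every pass uses the same order, then*
$$\gamma_k=\frac{G_{k-1}+|1-\eta|}{2-\eta}.$$
*The supremum is approached with $n=\max(k,2)$ weights.* ■

For $k=1$ and $\eta\le1$ this is the unit gain of [1]. Every later pass has a larger gain, and the gains are unbounded. Lowering $\eta$ is not a cure, since $\gamma_k\to(G_{k-1}+1)/2$ as $\eta\to0$.

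To see why partial sums appear, regard a whole pass as one unit of time. LMS is then a time-invariant system whose transfer function is bounded by one, and the repeated noise is a step input. The main work is to show that LMS systems are no more special than this.

**Theorem 2 (LMS Imitates Every All-Pass Filter)** *Let $f$ be a real Blaschke product of degree $q\ge1$, let $K\ge1$, and let $\epsilon>0$. There are a list of lossless patterns in $\mathbb R^{q+1}$ and a noise vector $v\ne0$ such that, with a fixed order and $w_0=w$,*
$$\|y^{(k)}-S_k(f)\,v\|\le\epsilon\|v\|,\qquad k=1,\dots,K.$$
■

We need two lemmas. The first rests on the familiar fact that slowly turning projections drag a vector along with almost no loss; see [14], and [3] for its use in learning. For a unit vector $u$, put $P_u=I-uu^T$. Let $u_*=(0,\dots,0,1)^T$.

**Lemma 1 (Steering)** *Let $n\ge2$, let $O$ be orthogonal, and let $|u|=1$. There are lists of noise-free lossless patterns whose action $x\mapsto Wx$ is arbitrarily close to $OP_u$, and remains so if each pattern is presented twice in succession.*

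**Proof:** The noise-free pattern $g=su$ acts as $I-\eta uu^T$, whose powers tend to $P_u$. It therefore suffices to approximate $OP_u$ by a product of such projections. Doubling the patterns only doubles the powers.

Let $u'\perp u$ be a unit vector, and put $u_j=\cos(j\phi/m)u+\sin(j\phi/m)u'$. Let $R$ be the rotation through $\phi$ in the plane of $u$ and $u'$. The product $P_{u_m}\cdots P_{u_0}$ annihilates $u$, sends $u'$ to $\cos^m(\phi/m)Ru'$, and fixes the vectors orthogonal to both. Hence it tends to $RP_u$ as $m\to\infty$.

The choice $\phi=\pi$ gives every reflection of the hyperplane $u^\perp$, and these generate all its orthogonal maps. Finally, choose a plane rotation $R$ with $Ru=Ou$. Then $R^{-1}O$ preserves $u^\perp$, and $OP_u=(RP_u)(R^{-1}OP_u)$. ■

The second lemma makes the outputs proportional to the noise, pattern by pattern. Varying a coupling so as to absorb or emit a pulse of a given shape is an idea known in quantum optics [15]. Here both must happen at once, with a coupling of fixed strength.

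**Lemma 2 (One Step of the Filter)** *Let $U$ be an orthogonal matrix partitioned as in (1), with $|\mathcal D|<1$, and let $\epsilon>0$. There are a list of lossless patterns in $\mathbb R^{q+1}$ and a vector $p$, with $1-\epsilon\le\|p\|\le1$, that have the following property. For every $\zeta=(\xi,\alpha)\in\mathbb R^q\times\mathbb R$, the run from the state $(\xi,0)$ with noise $\alpha p$ has outputs $y$ and final state $x'$ satisfying*
$$\|y-(\mathcal C\xi+\mathcal D\alpha)p\|+|x'-(\mathcal A\xi+\mathcal B\alpha,\,0)|\le\epsilon|\zeta| .$$

**Proof:** Write $\sigma=\mathcal C\xi+\mathcal D\alpha$. Define symmetric matrices $\Gamma_\tau$ by
$$\zeta^T\Gamma_\tau\zeta=(1-\tau)|\xi|^2+\tau|\mathcal A\xi+\mathcal B\alpha|^2=|\xi|^2+\tau(\alpha^2-\sigma^2),$$
where the second equality holds because $U$ is orthogonal. Note that $|\mathcal B|^2=|\mathcal C|^2=1-\mathcal D^2>0$. Thus $\Gamma_\tau$ is positive definite for $0<\tau<1$. For $\tau>1$ the form is negative at $\zeta=(\mathcal C,\mathcal D)^T$, where $\mathcal A\xi+\mathcal B\alpha=0$.

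Suppose that the current state is $X\zeta$, where $X^TX=\Gamma_\tau$ and $0<\tau<1$. Let $\ell=(\mathcal C,\mathcal D-c)^T\ne0$, and choose as the next pattern
$$p_i=\frac{s}{|X^{-T}\ell|},\qquad g_i=p_iX^{-T}\ell .$$
This pattern is lossless. With $v_i=\alpha p_i$, its output is exactly
$$y_i=p_i\ell^T\zeta+c\alpha p_i=\sigma p_i .$$
The new state is again linear in $\zeta$. By (5), its squared norm is $\zeta^T\Gamma_{\tau+p_i^2}\zeta$. This is nonnegative for all $\zeta$, so $\tau+p_i^2\le1$.

Fix a small $\delta>0$, and start the construction from $X=\Gamma_\delta^{1/2}$. The increment $p_i^2=s^2/(\ell^T\Gamma_\tau^{-1}\ell)$ is bounded away from zero for $\tau\in[\delta,1-\delta]$. After finitely many patterns we therefore reach a state $X'\zeta$ with $\tau\in[1-\delta,1]$. At that point $\|p\|^2=\tau-\delta\in[1-2\delta,1]$.

The matrix $X_1=\begin{bmatrix}\mathcal A&\mathcal B\\0&0\end{bmatrix}$ satisfies $X_1^TX_1=\Gamma_1$. By the polar decompositions of $X'$ and $X_1$, there is an orthogonal $O$ with
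$$\|OX'-X_1\|=\|\Gamma_\tau^{1/2}-\Gamma_1^{1/2}\| ,$$
and this tends to zero with $\delta$. Append a list from Lemma 1, with $p_i=0$, that approximates $OP_{O^Tu_*}=P_{u_*}O$ to within $\delta$. As $\delta\to0$, the final state tends to $P_{u_*}X_1\zeta=X_1\zeta$. By (5), the output energy on the appended patterns equals the decrease of $|x|^2$ over them, which also tends to zero. Both limits are uniform for $|\zeta|\le1$.

Lastly, $\Gamma_\delta^{1/2}\to\operatorname{diag}(I,0)$. So replacing the initial state $\Gamma_\delta^{1/2}\zeta$ by $(\xi,0)$ alters the outputs and the final state by $o(1)|\zeta|$. ■

**Proof of Theorem 2:** Realize $f$ as in (1), take the list of Lemma 2 as the training set, and put $v=p$. The recursion $\xi_0=0$, $\xi_k=\mathcal A\xi_{k-1}+\mathcal B$ satisfies $\mathcal C\xi_{k-1}+\mathcal D=S_k(f)$. Apply Lemma 2 to $\zeta=(\xi_{k-1},1)$ for $k=1,\dots,K$. Errors in the state are not amplified, so they at most add over the $K$ passes. It remains to take the tolerance in Lemma 2 small enough. ■

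**Proof of Theorem 1:** Let $x_k$ be the state after pass $k$. By (4) and (5),
$$\begin{bmatrix}x_k\\ y^{(k)}\end{bmatrix}=\begin{bmatrix}A&B\\C&D\end{bmatrix}\begin{bmatrix}x_{k-1}\\ v\end{bmatrix},\tag{6}$$
where the block matrix is a contraction. Put $\Theta(z)=D+zC(I-zA)^{-1}B$ for $|z|<1$. The vector $x=z(I-zA)^{-1}Bv$ satisfies $x=z(Ax+Bv)$ and $\Theta(z)v=Cx+Dv$. Hence
$$\|\Theta(z)v\|^2\le\|v\|^2+|x|^2-|Ax+Bv|^2\le\|v\|^2 .$$
For real unit vectors $a$ and $v$, the function
$$f(z)=a^T\Theta(z)v\tag{7}$$
is thus bounded by one. Since $x_0=0$, we have $a^Ty^{(k)}=S_k(f)$. Landau's theorem gives $\|y^{(k)}\|\le G_{k-1}\|v\|$, and (4) gives $\gamma_k\le(G_{k-1}+|c|)/(1+c)$.

Conversely, for $k\ge2$, apply Theorem 2 to Landau's extremal function or to its negative. Then $e^{(k)}$ is arbitrarily close to $(\pm G_{k-1}-c)v/(1+c)$, and we take the sign opposite to that of $c$. For $k=1$, use a Blaschke product of degree one with $f(0)$ close to $\pm1$. ■

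### 2.3 Example

Let $n=2$, $\mu=1$ and $w_0=w$. Take as inputs the eight unit vectors at angles $0^\circ,60^\circ,80^\circ,100^\circ,\dots,180^\circ$, in this order. Let only the first label be wrong, with $v_1=-1$.

The first pattern moves the state to $(1,0)$. The second has error $\frac12$ and leaves a state of length $\sqrt3/2$. The other six turn this state onto the vertical axis and shrink it by $\rho=\cos^620^\circ\approx0.689$. In the next pass the first pattern produces the state $(1,\rho\sqrt3/2)$, so the error on the second pattern is
$$\tfrac12+\tfrac34\rho\approx1.016 .$$
Unit gain has already failed. With finer steps between $60^\circ$ and $180^\circ$ we get $\rho\to1$, and this error tends to $G_1=\frac54$.

For $\eta=1$ the same design works for every $k\ge2$. Let $U$ realize Landau's function. The pattern $g_1=-u_*$, with $v_1=1$, sends $(\xi,0)$ to $(\xi,1)$. The noise-free pattern $g_2=(\mathcal C,\mathcal D)^T$ then has error $\mathcal C\xi+\mathcal D$. Steering with $O=U$ and $u=g_2$ leads to $(\mathcal A\xi+\mathcal B,0)$. So a single wrong label can cause an error almost $G_{k-1}$ times its size on a single correctly labelled pattern.

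The training set need not be very large. The steering uses at most $k$ arcs. With $m+1$ patterns on each, it is accurate to $k(1-\cos^m(\pi/m))\le5k/m$. The states have norm at most $\sqrt k$, so the error accumulated over $k$ passes is at most $5k^{5/2}/m$. Hence $N=O(k^{7/2})$ patterns suffice for a gain of $G_{k-1}-1$.

### 2.4 Further Remarks

Theorem 1 also has a reading that involves no true weight vector. Let $L_0=\sum_i(d_i-h_i^Tw_0)^2$ be the initial training loss. Let $L_k$ be the loss logged during pass $k$, that is, the sum of the squared residuals met in that pass.

**Corollary 1 (Growth of the Training Loss)** *For a fixed order, the supremum of $L_k/L_0$ over all data satisfying (3) is $\big((1+G_{k-1})/(2-\eta)\big)^2$.* ■

Indeed, (2) holds with $w=w_0$ and with $v$ the initial residual, and then $L_k=\|y^{(k)}+v\|^2/(1+c)^2$. The upper bound follows from $\|y^{(k)}\|\le G_{k-1}\|v\|$, and Theorem 2 shows that it is sharp.

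Our extremal examples use more weights as $k$ grows. This cannot be avoided.

**Theorem 3 (Fixed Number of Weights)** *Let $\eta=1$ and $n\ge2$, and let the order be fixed. The supremum of the noise gain over all passes, and over all training sets with $n$ weights, lies between $G_{n-1}$ and $\frac1\pi\log n+4$.* ■

**Proof of Theorem 3:** Theorem 1 gives the lower bound, and also the upper bound for $k\le n$. Let $k>n$. The function (7) is rational of degree at most $n$ and is bounded by one on the closed disc. Spijker's lemma [16] states that such a function has total variation at most $2\pi n$ on the unit circle. We combine this with an integration by parts, as is done in the proof of the Kreiss matrix theorem.

We have
$$S_k(f)=\frac1{2\pi i}\oint\frac{f(z)\,dz}{z^k(1-z)} .$$
Take the contour $z=e^{i\theta}$, $1/k\le\theta\le2\pi-1/k$, closed inside the disc by a circular arc centred at $1$. That arc subtends an angle less than $\pi$, and on it $|z|^{-k}\le(1-1/k)^{-k}\le4$. It therefore contributes at most $2$. The rest of the integral is
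$$\frac{i}{2\pi}\int\frac{f(e^{i\theta})}{2\sin(\theta/2)}\,e^{-i(k-1/2)\theta}\,d\theta .$$
The angles within $n/k$ of $0$ or $2\pi$ contribute at most
$$\frac1\pi\log\frac{\tan(n/4k)}{\tan(1/4k)}\le\frac1\pi\log(1.03\,n).$$
On the remaining interval, $1/(2\sin(\theta/2))$ is at most $M=1.05\,k/n$ and has variation at most $2M$. Integration by parts bounds this part by
$$\frac{(4+2\pi n)M}{2\pi(k-\frac12)}<1.7 .$$
The three contributions add up to less than $\frac1\pi\log n+4$. ■

## 3 Retraining with a Changing Order

If the order may vary from pass to pass, the bound $\sqrt k$ mentioned in the Introduction cannot be improved.

**Theorem 4 (Arbitrary Orders)** *If the supremum in Problem 1 is also taken over the orders of the individual passes, then*
$$\gamma_k=\frac{\sqrt k+|1-\eta|}{2-\eta}.$$
*The supremum is approached with three weights.* ■

In other words, the weights can store all the noise energy of $k-1$ passes and release it in the next one.

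**Proof of Theorem 4:** Summing (5) gives $\|y^{(k)}\|^2\le k\|v\|^2$, and (4) gives the upper bound. The case $k=1$ is covered by Theorem 1, so let $k\ge2$.

Apply Lemma 2 with $q=2$ to the orthogonal map that sends $(\xi_1,\xi_2,\alpha)$ to the new state $(\xi_1,\alpha)$ and the output $\sigma=\xi_2$. Put $M$ copies of the resulting list in the training set, each with noise $p$. Then $\|v\|^2\le M$.

Suppose first that the lists act exactly, and that we may rotate $\xi$ before each copy is presented. In passes $1,\dots,k-1$, rotate so that $\xi_2=0$. Each copy then adds $1$ to $|\xi|^2$, which reaches $(k-1)M$. In pass $k$, before each of the first $M-1$ copies, rotate so that $\xi_2=\pm\sqrt k$, with sign opposite to that of $c$. Each such copy lowers $|\xi|^2$ by $k-1$. The rotations are possible because $|\xi|^2\ge2(k-1)\ge k$ at those moments. It follows that
$$\|e^{(k)}\|^2\ge(M-1)\Big(\frac{\sqrt k+|c|}{1+c}\Big)^2 .$$

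It remains to supply these finitely many rotations, using every pattern once in every pass. For each rotation, add two copies of its steering list from Lemma 1, with $u=u_*$. In the pass where the rotation is needed, interleave the copies so that each pattern appears twice in succession. In every other pass, present one copy forwards and then the other backwards. Each noise-free step is a symmetric matrix, so this acts as $W^TW\approx P_{u_*}$, which fixes $(\xi,0)$. Now let the tolerances tend to zero, and then let $M\to\infty$. ■

At the other extreme, the symmetric sweeps used in numerical linear algebra [17] stop the growth altogether.

**Theorem 5 (Alternating Order)** *Let $\eta=1$, and let the order be reversed after every pass. Then $\gamma_k=\sqrt2$ for all $k\ge2$.* ■

**Proof of Theorem 5:** For the lower bound, take $n=1$, $N=2$ and $\mu=h_1=h_2=1$. The noise $v=(0,1)$ gives errors $(-1,-1)$ in every even pass. The noise $v=(1,0)$ does so in every odd pass after the first.

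For the upper bound we may assume that $|g_i|=1$. Otherwise, add one coordinate and replace $g_i$ by the three patterns $u_*$, $(g_i,\sqrt{1-|g_i|^2})$, $u_*$, with noise $0,v_i,0$. This commutes with reversal and preserves $\|v\|$ and all the original errors.

Let $H$ have rows $g_i^T$, and write $HH^T=I+L+L^T$ with $L$ strictly lower triangular. Let $r=e+v$ be the residuals met in a pass, and let $\rho$ be the value of $Hx+v$ at its start. A forward pass has $(I+L)r=\rho$, and it replaces $\rho$ by $\rho-HH^Tr=-L^Tr$. A backward pass does the same with $L$ and $L^T$ interchanged. Put $D=(I+L)^{-1}-I=-(I+L)^{-1}L$. Then
$$r^{(1)}=(I+D)v,\qquad r^{(2)}=D^Tr^{(1)},\qquad r^{(3)}=Dr^{(2)},\qquad\dots$$
Since $e^{(1)}=Dv$, the matrix $D$ is a contraction by (5). We obtain $e^{(k)}=Tv+(P-I)v$, where
$$P=(DD^T)^m,\quad T=PD\qquad\text{if }k=2m+1,$$
$$P=(D^TD)^m,\quad T=(D^TD)^{m-1}D^T\qquad\text{if }k=2m.$$
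In both cases $TT^T\preceq P\preceq I$, so $TT^T+(P-I)^2\preceq I$. The block row $[\,T\ \ P-I\,]$ is therefore a contraction. Applying it to $(v,v)$ gives $\|e^{(k)}\|\le\sqrt2\,\|v\|$. ■

We turn to the rule most used in practice.

**Theorem 6 (Random Reshuffling)** *Let $\eta=1$ and $w_0=w$, and let the passes use independent, uniformly random orders. For every training set, every fixed $v$ and every $k$,*
$$\big(E\|e^{(k)}\|^2\big)^{1/2}\le(6+\sqrt2)\,\|v\| .$$
■

It matters that $v$ does not depend on the shuffles. Among many mutually orthogonal copies of the training set of Theorem 4, one will very probably receive the worst orders. Noise placed on that copy has gain close to $\sqrt k$.

The matrices in (6) are now independent copies $(A_j,B_j,C_j,D_j)$ of a random $(A,B,C,D)$. Reversing an order transposes $A$, so $\bar A=EA$ is symmetric. Put $\Delta=I-\bar A^2$. Let $x^TQ_jx$ be the mean error energy in pass $j+1$ of a noise-free run from $x$. The next lemma says that the mean state cannot shrink unless errors are being made.

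**Lemma 3** $\Delta\preceq3Q_0$.

**Proof:** Generate the order by giving the patterns independent uniform times $\tau_i\in[0,1]$. Let $x(t)$ be the noise-free state at time $t$, starting from $x$, and let $m(t)=Ex(t)$. Let $x^i(t)$ be the state when pattern $i$ is left out, and put $a_i(t)=E|g_i^Tx^i(t)|$. The error on pattern $i$ is $e_i=g_i^Tx^i(\tau_i)$, and $x^i(\cdot)$ is independent of $\tau_i$. Hence
$$x^TQ_0x\ge\sum_i\int_0^1a_i^2,\qquad m'(t)=-\sum_ig_i\,E[g_i^Tx^i(t)] .$$
The runs $x(\cdot)$ and $x^i(\cdot)$ agree before $\tau_i$ and differ by at most $|e_i|$ afterwards. So $|g_i^Tm(t)|\le a_i(t)+\int_0^ta_i$. It follows that
$$x^T\Delta x=-2\int_0^1m^Tm'\le\sum_i\Big[2\int_0^1a_i^2+\Big(\int_0^1a_i\Big)^2\Big]\le3\,x^TQ_0x .$$
■

**Proof of Theorem 6:** The case $k=1$ follows from (5). Let $t=k-1\ge1$ and $\|v\|=1$.

We first compare sums over the last few passes, following an idea of Shamir and Zhang [18]. By (5), Jensen's inequality and Lemma 3,
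$$Q_0+\dots+Q_{l-1}\preceq I-\bar A^{2l}\preceq l\Delta\preceq3lQ_0 .\tag{8}$$
Put $F_l=Q_{t-1}+\dots+Q_{t-l}$ and $\phi_l=\|F_l\|^{1/2}$, with $F_0=0$. Then $F_t\preceq I$. Applying (8) to the noise-free state after $t-l$ passes gives $F_l\preceq3l(F_l-F_{l-1})$. Thus $F_{l-1}\preceq(1-\frac1{3l})F_l$, so $\phi_{l-1}\le(1-\frac1{6l})\phi_l$. Therefore
$$\sum_{l=1}^t\frac{\phi_l}{l}\le6\sum_{l=1}^t(\phi_l-\phi_{l-1})\le6 .\tag{9}$$

Next consider the mean states $m_l=Ex_l$ of the noisy run. With $b=EBv$, we have $m_l-m_{l-1}=\bar A^{l-1}b$. Since $AA^T+BB^T\preceq I$, every vector $u$ satisfies
$$(u^Tb)^2\le E|B^Tu|^2\le|u|^2-E|A^Tu|^2\le u^T\Delta u .$$
Hence $b=\Delta^{1/2}\beta$ with $|\beta|\le1$. For $|\lambda|\le1$, the inequality of arithmetic and geometric means gives $l|\lambda|^{l-1}\le\sum_{j<l}\lambda^{2j}$, and so
$$(1-\lambda^2)|\lambda|^{l-1}\le1/l .\tag{10}$$
Also $E|(A-\bar A)u|^2\le u^T\Delta u$, because $A$ is a contraction. Together these give
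$$E|(A-\bar A)(m_l-m_{l-1})|^2\le|\Delta\bar A^{l-1}\beta|^2\le l^{-2}.\tag{11}$$
Furthermore, $|m_t|^2-|m_{t+1}|^2=\beta^T\psi(\bar A)\beta$, where
$$\psi(\lambda)=-(1-\lambda^2)\lambda^t\Big(\sum_{j<t}\lambda^j+\sum_{j\le t}\lambda^j\Big).$$
For $\lambda\ge0$ we have $\psi\le0$. For $\lambda<0$ both sums lie in $[0,1]$, so $\psi\le2/(t+1)\le1$ by (10). Thus
$$|m_t|^2-|m_{t+1}|^2\le1 .\tag{12}$$

Finally we expand the error. Put $\omega_j(m)=(A_j-\bar A)m+B_jv-b$ and $\Phi_j=C_kA_t\cdots A_{j+1}$, so that $E\Phi_j^T\Phi_j=Q_{t-j}$. From $x_j-m_j=A_j(x_{j-1}-m_{j-1})+\omega_j(m_{j-1})$ we get
$$e^{(k)}=C_km_t+D_kv+\sum_{j=1}^t\Phi_j\omega_j(m_{j-1})=Y_0-\sum_{l=1}^tY_l ,$$
where
$$Y_0=C_km_t+D_kv+\sum_{j=1}^t\Phi_j\omega_j(m_t),\qquad Y_l=\sum_{j=1}^l\Phi_j(A_j-\bar A)(m_l-m_{l-1}).$$
Within each $Y_l$, $l\ge0$, the terms are orthogonal in mean square. Indeed, the vector that multiplies $\Phi_j$ has mean zero and depends only on pass $j$. The matrix $\Phi_j$, the terms of larger index, and $C_km_t+D_kv$ depend only on later passes.

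Since the passes are identically distributed, (11) gives $E\|Y_l\|^2\le\phi_l^2/l^2$ for $l\ge1$. Likewise, by $F_t\preceq I$, (6) and (12),
$$E\|Y_0\|^2\le E\|Cm_t+Dv\|^2+E|Am_t+Bv|^2-|m_{t+1}|^2\le1+|m_t|^2-|m_{t+1}|^2\le2 .$$
The triangle inequality and (9) complete the proof. ■

## 4 Nonlinear Retraining

Now let $d_i=h_i(w)+v_i$, where each $h_i(\cdot)$ is continuously differentiable near $w$. Backpropagation responds to pattern $i$ by
$$\hat w\leftarrow\hat w+\mu\nabla h_i(\hat w)\big(d_i-h_i(\hat w)\big),\tag{13}$$
and its prediction error is $e_i=h_i(w)-h_i(\hat w)$. Let $\bar e^{(k)}$ be the errors of LMS with inputs $\nabla h_i(w)$ and with the same $w$, $w_0$, $v$ and orders. Put $\rho=|w-w_0|+\|v\|$.

**Theorem 7 (Local Gain of Backpropagation)** *Suppose that the vectors $\nabla h_i(w)$ satisfy (3). For each $k$ and each $\epsilon>0$ there is a $\delta>0$ such that, for $\rho<\delta$ and all orders,*
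$$\|e^{(k)}-\bar e^{(k)}\|\le\epsilon\rho .$$
*If the vectors $\nabla h_i(w)$ are linearly independent, then $\delta$ can be chosen independently of $k$.* ■

The bounds of Sections 2 and 3 therefore hold locally for any smooth network, up to $\epsilon$. The exact constants remain sharp, as the single neuron $\tanh(h_i^Tw)$ at $w=0$ shows.

**Proof of Theorem 7:** The last factor in (13) vanishes at $(\hat w,v)=(w,0)$. The update is therefore differentiable there, and its derivative is the LMS update. The first claim follows from the chain rule, since $k$ passes admit only finitely many orders.

For the second claim, let $K\succ0$ be the Gram matrix of the $\nabla h_i(w)$. Let $r$ be the vector of all $N$ residuals $d_j-h_j(\hat w)$. A step of LMS on pattern $i$ subtracts from its residual vector $\mu r_i$ times column $i$ of $K$. This lowers $r^TK^{-1}r$ by at least $\mu(2-\eta)r_i^2$, so a whole pass lowers it strictly unless $r=0$. In the corresponding norm, all $N!$ pass matrices thus have norm at most some $\theta<1$.

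Fix $0<\kappa<(1-\theta)/2$. While $\hat w$ stays in a sufficiently small ball about $w$, each full or partial pass of (13) multiplies $r$ by a matrix within $\kappa$ of the LMS one. So $r$ decays geometrically and $\hat w$ travels a total distance $O(\rho)$. For small $\rho$ it never leaves the ball.

The residuals of the two algorithms start $o(\rho)$ apart. Throughout pass $j$ they differ by at most
$$o(\rho)+O\big(\kappa\, j(\theta+\kappa)^{j-1}\rho\big)=o(\rho)+O(\kappa\rho),$$
uniformly in $j$. The prediction errors differ by the same amounts as the residuals, and $\kappa$ is arbitrarily small. ■

## 5 Discussion and Conclusion

The unit gain of LMS belongs to its first pass. On later passes in a fixed order, LMS can reproduce the step response of any all-pass filter, and its worst case is Landau's extremal problem. The resulting growth is unbounded but slow: the gain of the thousandth pass is about $3.3$. An unfavourable changing order raises the gain to $\sqrt k$. Reversal or reshuffling keeps it bounded at the full learning rate of [1], independently of the number of weights, patterns and passes.

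These gains concern the errors made during a pass, as in [1]. They do not describe the weights frozen at the end of a pass, whose gain can be $\sqrt N$ at once: take $\mu=h_i=1$ and let only the last label be wrong.

We have not determined the best constant in Theorem 6. Nor do we know whether the gain stays bounded in mean square when the patterns are shuffled once and that order is then kept.

## References

[1] B. Hassibi, A. H. Sayed and T. Kailath. LMS and backpropagation are minimax filters. In *Theoretical Advances in Neural Computation and Learning*, pp. 425–447. Kluwer, 1994.

[2] P. Oswald and W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra Appl.*, 478:131–161, 2015.

[3] I. Evron, E. Moroshko, R. Ward, N. Srebro and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

[4] W. Swartworth, D. Needell, R. Ward, M. Kong and H. Jeong. Nearly optimal bounds for cyclic forgetting. *NeurIPS*, 2023.

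[5] T. Elfving, P. C. Hansen and T. Nikazad. Semi-convergence properties of Kaczmarz's method. *Inverse Problems*, 30:055007, 2014.

[6] Z. Liu and Z. Zhou. On the last-iterate convergence of shuffling gradient methods. *ICML*, 2024.

[7] X. Cai and J. Diakonikolas. Last iterate convergence of incremental methods as a model of forgetting. *ICLR*, 2025.

[8] A. Attia, M. Schliserman, U. Sherman and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.

[9] M. Dereziński and X. Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.

[10] Z. Chen and Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.

[11] E. Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Arch. Math. Phys.* (3), 21:42–50, 250–255, 1913.

[12] A. H. Gray and J. D. Markel. A normalized digital filter structure. *IEEE Trans. Acoust., Speech, Signal Processing*, 23:268–277, 1975.

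[13] A. H. Sayed and M. Rupp. Error-energy bounds for adaptive gradient algorithms. *IEEE Trans. Signal Processing*, 44:1982–1989, 1996.

[14] Y. Aharonov and M. Vardi. Meaning of an individual "Feynman path". *Phys. Rev. D*, 21:2235–2240, 1980.

[15] J. I. Cirac, P. Zoller, H. J. Kimble and H. Mabuchi. Quantum state transfer and entanglement distribution among distant nodes in a quantum network. *Phys. Rev. Lett.*, 78:3221–3224, 1997.

[16] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT*, 31:551–555, 1991.

[17] Å. Björck and T. Elfving. Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. *BIT*, 19:145–163, 1979.

[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.
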